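# Optimal control of the p-Laplace obstacle problem: an adjoint equation across the critical set

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study optimal control of the obstacle problem for the $p$-Laplacian, $p\neq2$, on a bounded open set of any dimension, with a differentiable cost. We prove a multiplier rule of C-stationarity type. Its adjoint equation is posed in a weighted energy space on the whole domain, including the set where the gradient of the optimal state vanishes. For $1<p<2$ the obstacle and the convex control set are arbitrary. For $p>2$ the obstacle is $C^2$ or absent, and the distributed control is either free or confined between two bounded functions, each uniformly positive or uniformly negative. The rule can fail if a bound is zero. If the control is free and the control operator has dense range, we obtain strong stationarity. These results hold although, for every $p\ne2$, the solution map can fail to be directionally differentiable.

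## 1.1 INTRODUCTION

The classical control problem for an elliptic variational inequality, as treated in Barbu (1984), has a coercive linear operator on a Hilbert space. Ye (1999) proved a multiplier rule for nonlinear strongly monotone operators on Asplund spaces, assuming strict differentiability at the optimum. For an obstacle constraint these hypotheses make the derivative a bounded coercive bilinear form, so the state space is again isomorphic to a Hilbert space. The basic non-Hilbert example is thus left out: the $p$-Laplacian on $W_0^{1,p}$, which for $1<p<2$ is strongly monotone on bounded sets. We treat this example and its degenerate counterpart $p>2$.

Let $\Omega\subset\mathbb R^n$ be bounded and open, and let $V=W_0^{1,p}(\Omega)$ with $\|y\|=\|\nabla y\|_p$. Put $a(\xi)=|\xi|^{p-2}\xi$ and $F(y)=-\operatorname{div}a(\nabla y)$. Suppose that $K=\{y\in V:y\ge\psi\text{ a.e.}\}$ is nonempty. Our problem is

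$$
\text{(P)}\qquad \min J(y,u)\quad\text{s.t.}\quad y\in K,\ u\in U_{ad},\quad \langle F(y)-Bu-f_0,\,y'-y\rangle\ge0\ \ \forall y'\in K .
$$

We assume (A1) or (A2), together with (A3).

**(A1)** $1<p<2$, and $\psi:\Omega\to[-\infty,\infty)$ is measurable. $U_{ad}$ is a convex subset of a Banach space $U$, $B\in L(U,V^*)$ and $f_0\in V^*$. We put $H=V$ and $\kappa=0$.

**(A2)** $p>2$, and $\psi\in C^2(\mathbb R^n)$ or $\psi\equiv-\infty$. Further $U=L^2(\Omega)$, $Bu=u$ and $f_0=0$. Either $U_{ad}=U$, or $U_{ad}=\{u_a\le u\le u_b\}$ with $u_a,u_b\in L^\infty(\Omega)$, where for some $c_0>0$ each bound is $\ge c_0$ a.e. or $\le-c_0$ a.e. We put $H=L^2(\Omega)$ and $\kappa=1$.

**(A3)** $J:H\times U\to\mathbb R$ is Fréchet differentiable at the feasible pair $(\bar y,\bar u)$, with partial derivatives $g\in H^*$ and $j\in U^*$.

The contact force $\bar\lambda=F(\bar y)-B\bar u-f_0$ is a nonnegative measure. Let $Z=\{\nabla\bar y=0\}$ be the critical set. Define

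$$
A=|\nabla\bar y|^{p-2}\Big(I+(p-2)\frac{\nabla\bar y\otimes\nabla\bar y}{|\nabla\bar y|^2}\Big)\ \text{ off }Z,\qquad \mathcal A(v,w)=\int_{\Omega\setminus Z}A\nabla v\cdot\nabla w .
$$

The energy space $X$ has the inner product $(v,w)_X=\mathcal A(v,w)+\kappa\int vw$. For $p<2$ it is

$$
X=\{v\in V:\ \nabla v=0\text{ a.e. on }Z,\ \mathcal A(v,v)<\infty\}.
$$

For $p>2$ it is the completion of $V$. In both cases $X$ is a Hilbert space embedded in $H$ (see §1.2).

Our main results are the following.

**Theorem 1** *Assume (A1) or (A2), and (A3). If $(\bar y,\bar u)$ is a local solution of (P), then there are $\eta\in X$ and $\nu\in X^*$ such that*

$$
\mathcal A(\eta,v)+\langle\nu,v\rangle=\langle g,v\rangle\qquad\forall v\in X,\tag{1.1}
$$
$$
\langle j+B^*\eta,\,u-\bar u\rangle\ge0\qquad\forall u\in U_{ad},\tag{1.2}
$$
$$
\eta=0\qquad\bar\lambda\text{-a.e.},\tag{1.3}
$$
$$
\langle\nu,v\rangle=0\qquad\forall v\in X\cap V\text{ with }|v|\le\bar y-\psi,\tag{1.4}
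$$
$$
\langle\nu,\,v\arctan\eta\rangle\ge0\qquad\forall v\in X\cap V\cap L^\infty(\Omega)\text{ with }v\ge0 .\tag{1.5}
$$

**Theorem 2** *If in addition $U_{ad}=U$ and $B$ has dense range in $H^*$, then*

$$
\langle\nu,v\rangle\ge0\qquad\forall v\in X\cap(K-\bar y)\text{ with }\langle\bar\lambda,v\rangle=0,\tag{1.6}
$$
$$
\eta\in\operatorname{cl}\,\mathbb R_+(K-\bar y).\tag{1.7}
$$

*The closure is taken in $V$ if $p<2$ and in $X$ if $p>2$.*

**Theorem 3** *For every $p\in(1,\infty)\setminus\{2\}$ there are $\Omega$, an obstacle $\psi\in C^2(\overline\Omega)$ and $f,h\in L^\infty(\Omega)$ with the following property. If $y_t$ solves the obstacle problem with source $f+th$, then $(y_t-y_0)/t$ has no limit as $t\downarrow0$, even in distributions. One can take a ball in $\mathbb R^3$ if $p<2$ and an interval if $p>2$.*

For the Laplacian, (1.1)–(1.5) correspond to C-stationarity with the local sign condition; see Schiela and Wachsmuth (2013) and Wachsmuth (2016). Conditions (1.6) and (1.7) correspond to the strong stationarity of Mignot (1976) and Mignot and Puel (1984). Their proofs use Mignot's theorem that the solution map is directionally differentiable. By Theorem 3, that theorem extends to no other exponent.

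For $p\ne2$ the earlier results known to us on control by a source term concern the equation without an obstacle.

- For $p<2$, Casas and Fernández (1991) and Lou and Luan (2019) regularize the operator and obtain the adjoint equation only on $\Omega\setminus Z$. Equation (1.1) also contains the flux conditions at $Z$. For instance, if $\bar y\in C^1(\Omega)$, every test function that is locally constant near $Z$ is admissible. Without an obstacle this can also be obtained from the sensitivity theory of Christof (2018) and Christof and Wachsmuth (2020), and we do not claim that special case as new.
- For $p>2$ the solution map is in general only Hölder continuous. Lou and Luan (2019), who allow an additional nonlinear term, leave this case open. They note that earlier conditions need a uniformly monotone term of order zero. Theorem 1 needs no such term.

Weighted spaces like $X$ occur in Casas and Fernández (1993) and Damascelli and Sciunzi (2004).

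Our proof linearizes along secants issuing from $\bar y$, as in the averaged adjoint method of Sturm (2015). The secant matrices are at most a multiple of $A$ when $p<2$ and at least a multiple of $A$ when $p>2$. Derivatives at nearby states satisfy no such bounds, and these bounds carry the adjoint equation across $Z$. The averaged adjoint depends on the control variation. A minimax argument then selects one adjoint that serves for all variations. For $p>2$ we also use exact penalization, as Ye does, based on an error bound for the degenerate problem.

In §1.2 we collect the preliminary results. Theorems 1 and 2 are proved in §1.3. In §1.4 we examine the sharpness of Theorem 1 and prove Theorem 3.

## 1.2 PRELIMINARIES

We write $r^\pm=\max(\pm r,0)$, $p'=p/(p-1)$ and $d=\bar y-\psi$. The letters $c,C$ denote positive constants.

Let $y$ solve an obstacle problem with contact force $\lambda$, so that $\lambda\ge0$ on $K-y$. Then $\lambda$ is a nonnegative functional. If $z\in K-y$, then $y-z^-\in K$, and hence

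$$
\langle\lambda,z^-\rangle=0,\qquad\langle\lambda,z\rangle=\langle\lambda,|z|\rangle .\tag{1.8}
$$

A nonnegative $\lambda\in V^*$ is a Radon measure, the quasi-continuous representative of each $v\in V$ is in $L^1(\lambda)$, and $\langle\lambda,v\rangle=\int v\,d\lambda$ (Brezis and Browder (1982)). We always use these representatives. The map $V\to L^1(\lambda)$ is compact, because $v_k\rightharpoonup0$ implies $|v_k|\rightharpoonup0$.

For $p<2$, Hölder's inequality gives $\|v\|\le C\|v\|_X$, and completeness of $X$ follows. For $p>2$ we need more.

**Proposition 1** *Assume (A2).*

*(i) The contact force for a source $u\in L^2$ satisfies $0\le\lambda\le(-\Delta_p\psi-u)^+$, and it is zero if $\psi\equiv-\infty$. Sources bounded in $L^\infty$ have states bounded in $L^\infty$.*

*(ii) $\bar u+\bar\lambda=0$ a.e. on $Z$.*

*(iii) The natural map $X\to L^2$ is injective. If $v_k\in V$ and $v_k\rightharpoonup v$ in $X$, then $v_k\to v$ in measure on $\Omega\setminus Z$.*

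**Proof.** (i) This is the Lewy–Stampacchia inequality. For $0\le v\in C_c^\infty(\Omega)$ put $\chi=(1-(y-\psi)/\varepsilon)^+$. By (1.8) and the monotonicity of $a$,

$$
\langle\lambda,v\rangle=\langle\lambda,\chi v\rangle\le\int\chi\,(a(\nabla y)-a(\nabla\psi))\cdot\nabla v+\int(-\Delta_p\psi-u)^+v .
$$

The first integral tends to zero with $\varepsilon$, since $\nabla y=\nabla\psi$ a.e. on $\{y=\psi\}$. For bounded sources $\Delta_py$ is therefore bounded. Comparison with $\pm C(R^{p'}-|x|^{p'})$, with $R$ large, then bounds $y$.

(ii) By (i), $F(\bar y)\in L^2$. A solution $\bar y\in V$ of the $p$-Laplace equation with right-hand side in $L^2$ satisfies $a(\nabla\bar y)\in H^1_{loc}(\Omega)^n$. This is the local estimate of Cianchi and Maz'ya (2018), and it is trivial for $n=1$; see also Lou (2008). The derivatives of $a(\nabla\bar y)$ vanish a.e. on its zero set, which gives (ii).

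(iii) For $\delta>0$ let $\chi=\min\{(|a(\nabla\bar y)|-\delta)^+,1\}\in H^1_{loc}$. The matrix $A$ is uniformly positive definite on $\{\chi>0\}$, and

$$
\nabla(\chi\arctan v_k)=\frac{\chi\nabla v_k}{1+v_k^2}+\arctan v_k\,\nabla\chi .
$$

Suppose that $v_k\to0$ in $L^2$ and $A^{1/2}\nabla v_k\to\omega$ in $L^2(\Omega\setminus Z)$. Passing to the limit in this identity gives $\omega=0$ on $\{\chi>0\}$. Since $\delta$ is arbitrary, injectivity follows.

If $v_k\rightharpoonup v$ in $X$, the identity bounds $\chi\arctan v_k$ in $H^1_{loc}$. By Rellich's theorem, every subsequence of $v_k$ has a further subsequence converging a.e. off $Z$. Its limit is the weak $L^2$ limit $v$. ∎

In both cases $v\arctan\eta\in X$ whenever $\eta\in X$ and $v\in X\cap V\cap L^\infty$, and the product rule holds off $Z$. For $p>2$ this follows by approximating $\eta$ with elements of $V$.

**Definition 1** For $(\xi,\xi')\ne(0,0)$ the *secant matrix* is

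$$
M(\xi,\xi')=\int_0^1a'(\xi+s(\xi'-\xi))\,ds .
$$

For $y\in V$ we put $M_y=M(\nabla\bar y,\nabla y)$ and, if $p<2$, $N_y=M_y^{-1}$.

Since $p-2>-1$, the integral converges and is continuous in $(\xi,\xi')$. It is symmetric, positive definite and homogeneous of degree $p-2$. Thus

$$
M(\xi,\xi')(\xi'-\xi)=a(\xi')-a(\xi),\qquad cI\le(|\xi|+|\xi'|)^{2-p}M(\xi,\xi')\le CI .\tag{1.9}
$$

Where both gradients vanish we set $M_y=0$ if $p>2$, and $N_y=0$ if $p<2$. Then $y\mapsto M_y\in L^{p/(p-2)}$, respectively $y\mapsto N_y\in L^{p/(2-p)}$, is continuous on $V$. We read $M_y^{1/2}\nabla v$ as zero where $\nabla v=0$, and $A^{1/2}\nabla v$ as zero on $Z$. From (1.9) and Hölder's inequality,

$$
\langle F(y)-F(y'),y-y'\rangle\ge\begin{cases}c\,(\|y\|+\|y'\|)^{p-2}\|y-y'\|^2,&p<2,\\ c\,\|y-y'\|^p,&p>2.\end{cases}\tag{1.10}
$$

**Proposition 2** *Let $y_k\to\bar y$ in $V$, and write $M_k,N_k$ for $M_{y_k},N_{y_k}$.*

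*(i) If $v\in X\cap V$, then $M_k^{1/2}\nabla v\to A^{1/2}\nabla v$ in $L^2(\Omega)^n$.*

*(ii) Let $\eta_k\in V$ converge weakly to $\eta$ in $H$, and let $\omega_k$ be bounded in $L^2(\Omega)^n$. Suppose that $\nabla\eta_k-N_k^{1/2}\omega_k\to0$ in $L^p$ if $p<2$, and that $\omega_k=M_k^{1/2}\nabla\eta_k$ if $p>2$. Then $\eta\in X$ and $\omega_k\rightharpoonup A^{1/2}\nabla\eta$ in $L^2(\Omega\setminus Z)^n$. If $p>2$, then also $\eta_k\rightharpoonup\eta$ in $X$.*

**Proof.** Off $Z$ we have $M_k\to A$ in measure.

Let $p<2$. By (1.9), $M_k\le CA$ off $Z$, so (i) follows by dominated convergence. Moreover $N_k^{1/2}\to N_{\bar y}^{1/2}$ in $L^{2p/(2-p)}$. Every weak cluster point $\omega$ of $\omega_k$ therefore satisfies $\nabla\eta=N_{\bar y}^{1/2}\omega$, which proves (ii).

Let $p>2$. Then (i) follows from $M_k^{1/2}\to M_{\bar y}^{1/2}$ in $L^{2p/(p-2)}$. By (1.9), $M_k\ge cA$. Hence $\eta_k$ is bounded in $X$, and $\eta_k\rightharpoonup\eta$ in $X$. Off $Z$ we have $A^{1/2}\nabla\eta_k=A^{1/2}M_k^{-1/2}\omega_k$. The matrices $A^{1/2}M_k^{-1/2}$ are uniformly bounded and tend to $I$ in measure, which proves (ii). ∎

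The following error bound replaces Lipschitz continuity of the solution map when $p>2$.

**Proposition 3** *Assume (A2) with $U_{ad}=\{u_a\le u\le u_b\}$, and let $R>0$. There is $C$ with the following property. If $y$ is the state of $u\in L^2$ and $\|y\|_\infty\le R$, then some feasible pair $(y',u')$ satisfies*

$$
\|y'-y\|_2+\|u'-u\|_2\le C\operatorname{dist}(u,U_{ad}).
$$

**Proof.** Let $\Pi$ be the pointwise projection onto $[u_a,u_b]$, and let $u_0=\Pi u$. The operator $y'\mapsto F(y')-\Pi(u_0+y-y')$ is continuous, monotone and coercive. Let $y'$ solve its variational inequality on $K$, and put

$$
w=y'-y,\qquad u'=\Pi(u_0-w),\qquad\delta=u'-u_0 .
$$

Then $(y',u')$ is feasible, $|\delta|\le|w|$ and $\delta w\le-\delta^2$. By Proposition 1(i), $y'$ and $w$ are bounded in terms of $R$ and the data. Put

$$
\lambda'=F(y')-u',\quad E=\int|\nabla y'|^{p-2}|\nabla w|^2,\quad G=\int|\nabla y'|^pw^2,\quad\Gamma=\|u-u_0\|_2\|w\|_2 .
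$$

Subtract the equations for $y'$ and $y$ and test with $w$. By (1.8) and (1.9),

$$
cE+\|\delta\|_2^2+\langle\lambda',|w|\rangle\le\Gamma .
$$

Testing $F(y')=u'+\lambda'$ with $y'w^2$ gives $G\le C(\sqrt{GE}+\|w\|_2^2+\Gamma)$. Hence $G\le C(\|w\|_2^2+\Gamma)$. Testing the same equation with $(w^\pm)^2$ gives

$$
\Big|\int u'(w^\pm)^2\Big|\le2\sqrt{GE}+C\Gamma\le C(\Gamma+\Gamma^{1/2}\|w\|_2).
$$

Where $w>0$, either $u'=u_a$ or $\delta=-w$. Since $u_a$ has one sign,

$$
c_0\|w^+\|_2^2\le\Big|\int u_a(w^+)^2\Big|\le\Big|\int u'(w^+)^2\Big|+C\|\delta\|_2^2 .
$$

The same argument applies to $w^-$ and $u_b$. Thus $\|w\|_2^2\le C(\Gamma+\Gamma^{1/2}\|w\|_2)$, and so $\|w\|_2^2\le C\Gamma$. This means $\|w\|_2\le C\|u-u_0\|_2$, and the estimate for $u'-u$ follows. ∎

**Proposition 4** [Fan (1972)] *Let $D$ be a nonempty compact convex subset of a Hausdorff topological vector space. Let $\Phi:D\times D\to\mathbb R$ be lower semicontinuous in its first argument, concave in its second, and zero on the diagonal. Then some $x\in D$ satisfies $\Phi(x,x')\le0$ for all $x'\in D$.*

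## 1.3 PROOF OF THE NECESSARY OPTIMALITY CONDITIONS

For $f\in V^*$ let $z=z(f)\in K-\bar y$ be the unique solution of

$$
\langle F(\bar y+z)-F(\bar y)+\kappa z+\bar\lambda-f,\ z'-z\rangle\ge0\qquad\forall z'\in K-\bar y.\tag{1.11}
$$

It minimizes $\mathcal E(z)+\langle\bar\lambda-f,z\rangle$ over $K-\bar y$, where

$$
\mathcal E(z)=\tfrac1p\|\bar y+z\|^p-\langle F(\bar y),z\rangle+\tfrac\kappa2\|z\|_2^2 .
$$

Terms containing $\kappa$ are absent when $p<2$. We have $z(0)=0$. By (1.10), $z(\cdot)$ is continuous from $V^*$ to $V$, and Lipschitz from bounded subsets of $H^*$ to $H$. For $h\in U$, the function $\bar y+z(Bh)$ is the state of the control $\bar u+h-\kappa z(Bh)$.

We penalize (1.11) in a way that keeps $z=0$ as the exact solution for $f=0$. For $m\in\mathbb N$ put $b(x,s)=\min\{(s+d(x))^-,1\}^2$ and

$$
P_m(z)=\int\Big(|z|-\frac{\log(1+m|z|)}m\Big)d\bar\lambda+m\int_\Omega\int_{z(x)}^0b(x,s)\,ds\,dx .
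$$

This functional is nonnegative, convex, Lipschitz and Gâteaux differentiable on $V$. Let $z_m(f)$ minimize $\mathcal E+P_m-f$ over $V$. Then $z=z_m(f)$ satisfies

$$
\langle F(\bar y+z)-F(\bar y)+\kappa z,v\rangle+\int zv\,d\mu=\langle f,v\rangle\qquad\forall v\in V,\tag{1.12}
$$

with the nonnegative measure

$$
\mu=\frac m{1+m|z|}\,\bar\lambda+\frac{m\,b(x,z)}{|z|}\,dx .\tag{1.13}
$$

The second density is read as zero where $z=0$. Both densities lie in $[0,m]$ and depend continuously on the value of $z$. By (1.10), $z_m:V^*\to V$ is continuous. Comparison with $z=0$ shows that it is bounded on bounded sets, uniformly in $m$.

**Lemma 1** *As $m\to\infty$, $z_m(f)\to z(f)$ in $V$, uniformly on compact subsets of $V^*$.*

**Proof.** It suffices to show that $f_m\to f$ implies $z_m(f_m)\to z(f)$. Along a subsequence, $z_m(f_m)$ converges to some $z_*$ weakly in $V$, a.e. and $\bar\lambda$-a.e. The values $P_m(z_m(f_m))$ are bounded. Fatou's lemma gives $z_*\ge-d$ and $\liminf P_m(z_m(f_m))\ge\langle\bar\lambda,z_*\rangle$.

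On the other hand, $P_m(z(f))\le\langle\bar\lambda,z(f)\rangle$ by (1.8). Comparing the two minimization problems, we find $z_*=z(f)$ and $\|\bar y+z_m(f_m)\|\to\|\bar y+z(f)\|$. Uniform convexity of $V$ gives strong convergence. ∎

We now define the averaged adjoint. Fix $m$, $\varepsilon\in(0,1]$, $f\in V^*$ and $\gamma\in H^*$. Put $y=\bar y+z_m(f)$, let $\mu$ be given by (1.13), and set

$$
Q_y(v)=\begin{cases}\displaystyle\max_{\sigma\in L^{p'}(\Omega)^n}\int\Big(\sigma\cdot\nabla v-\tfrac12N_y\sigma\cdot\sigma-\tfrac\varepsilon{p'}|\sigma|^{p'}\Big),&p<2,\\[3mm] \displaystyle\int\Big(\tfrac12M_y\nabla v\cdot\nabla v+\tfrac\varepsilon p|\nabla v|^p\Big),&p>2.\end{cases}
$$

This functional is continuous, strictly convex and Gâteaux differentiable on $V$, and it grows superlinearly. For $p<2$ these properties follow by conjugate duality from the same properties of the functional of $\sigma$, which is also bounded on bounded sets. Let $\eta=\eta(f,\gamma)$ be the unique minimizer over $V$ of

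$$
I(v)=Q_y(v)+\tfrac\kappa2\|v\|_2^2+\tfrac12\int v^2d\mu-\langle\gamma,v\rangle .
$$

Its Euler equation is

$$
\int\sigma\cdot\nabla v+\kappa\int\eta v+\int\eta v\,d\mu=\langle\gamma,v\rangle\qquad\forall v\in V\cap L^2(\mu).\tag{1.14}
$$

The flux $\sigma$ and two auxiliary fields $r,\omega$ are given by

$$
\begin{aligned}
&\nabla\eta=N_y\sigma+r,&&r=\varepsilon|\sigma|^{p'-2}\sigma,&&\omega=N_y^{1/2}\sigma&&(p<2),\\
&\sigma=M_y\nabla\eta+r,&&r=\varepsilon a(\nabla\eta),&&\omega=M_y^{1/2}\nabla\eta&&(p>2).
\end{aligned}\tag{1.15}
$$

In both cases $\sigma\cdot\nabla\eta\ge|\omega|^2$. The admissible test functions in (1.14) include $\eta$, $z_m(f)$ and all bounded elements of $V$.

**Lemma 2** *Let $f$ and $\gamma$ range over bounded subsets of $V^*$ and $H^*$, and put $\epsilon_*=\varepsilon^{1/\max(p,p')}$. With $C$ independent of $m$ and $\varepsilon$,*

$$
\|\eta\|_H+\|\omega\|_2+\int\eta^2d\mu\le C,\qquad\|r\|_{\min(p,p')}\le C\epsilon_*,\tag{1.16}
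$$
$$
|\langle\gamma,z_m(f)\rangle-\langle f,\eta\rangle|\le C\epsilon_* .\tag{1.17}
$$

*For fixed $m$ and $\varepsilon$, the map $(f,\gamma)\mapsto\eta$ is continuous on these sets from the norm of $V^*\times V^*$ to the weak topology of $V$.*

**Proof.** Put $E=\langle\gamma,\eta\rangle$ and test (1.14) with $\eta$. If $p<2$, this gives

$$
E=\|\omega\|_2^2+\varepsilon\|\sigma\|_{p'}^{p'}+\int\eta^2d\mu .
$$

Hence $\|r\|_p\le\epsilon_*E^{1/p}$ and $\|\eta\|\le\|N_y\|_{p/(2-p)}^{1/2}E^{1/2}+E^{1/p}$. Since $E\le C\|\eta\|$, we obtain (1.16). If $p>2$, it follows directly from

$$
E=\|\omega\|_2^2+\varepsilon\|\eta\|^p+\|\eta\|_2^2+\int\eta^2d\mu\le\|\gamma\|_2\|\eta\|_2 .
$$

Next test (1.14) with $z=z_m(f)$ and (1.12) with $\eta$. With $\tau=a(\nabla y)-a(\nabla\bar y)$ we get

$$
\langle\gamma,z\rangle-\langle f,\eta\rangle=\int(\sigma\cdot\nabla z-\tau\cdot\nabla\eta).
$$

If $p<2$, then $\nabla z=N_y\tau$ and the right side is $-\int r\cdot\tau$. If $p>2$, then $\tau=M_y\nabla z$ and it is $\int r\cdot\nabla z$. This proves (1.17).

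Finally let $(f_i,\gamma_i)\to(f,\gamma)$, with corresponding $y_i,I_i,\eta_i$. Then $y_i\to y$ in $V$, and $Q_{y_i}\to Q_y$ uniformly on bounded sets. For $p<2$ we use here that the maximizer in $Q_{y_i}(v)$ satisfies $\varepsilon\|\sigma\|_{p'}^{p'-1}\le\|v\|$.

The $\eta_i$ are bounded in $V$. Along a subsequence $\eta_i\rightharpoonup\eta_*$, and both $\eta_i$ and $y_i$ converge a.e. and $\bar\lambda$-a.e. For bounded $v\in V$, Fatou's lemma and dominated convergence give

$$
I(\eta_*)\le\liminf I_i(\eta_i)\le\lim I_i(v)=I(v).
$$

By truncation $I(\eta_*)\le I(v)$ for all $v\in V$. Thus $\eta_*=\eta(f,\gamma)$. ∎

**Proof of Theorem 1.** We use local optimality only through its consequence

$$
\langle g,y-\bar y\rangle+\langle j,u-\bar u\rangle\ge-o(\|y-\bar y\|_H+\|u-\bar u\|_U)\quad\text{for feasible }(y,u).\tag{1.18}
$$

*Step 1: a primal inequality.* We define sets $D_k\subset U$ and $\Xi\subset U^*$.

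Under (A1), the space $V^*\times\mathbb R$ is separable. Choose $u_i\in U_{ad}$ such that the pairs $(Bu_i,\langle j,u_i\rangle)$ are dense in $\{(Bu,\langle j,u\rangle):u\in U_{ad}\}$. Put $D_k=\operatorname{conv}\{0,u_1-\bar u,\dots,u_k-\bar u\}$ and $\Xi=\{0\}$.

Under (A2), let every $D_k$ be the closed unit ball of $L^\infty$. Put $\Xi=\{0\}$ if $U_{ad}=U$. Otherwise let $\Xi=\{\|\zeta\|_2\le L\}$, with $L$ chosen below.

Let $s(\zeta)=\sup_{u\in U_{ad}}\langle\zeta,u-\bar u\rangle\ge0$. For $h\in D_k$ and $t>0$ write $z=z(tBh)$ and $e=th-\kappa z$. We claim that, uniformly in $h\in D_k$,

$$
\langle g,z\rangle+\langle j,e\rangle+\max_{\zeta'\in\Xi}\big(\langle\zeta',e\rangle-s(\zeta')\big)\ge-o(t)\qquad(t\downarrow0).\tag{1.19}
$$

We have $\|z\|_H+\|e\|_U=O(t)$. In the cases with $\Xi=\{0\}$, the pair $(\bar y+z,\bar u+e)$ is feasible for $t\le1$, and (1.18) applies.

In the remaining case, take $z'=\min(z,t)$ and $z'=\max(z,-t)$ in (1.11). Using (1.8), we get $|z|\le t$. So Proposition 3 applies to $(\bar y+z,\bar u+e)$, with a constant independent of $h$ and $t\le1$. Inserting the resulting feasible pair in (1.18), we obtain for a fixed $L$

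$$
\langle g,z\rangle+\langle j,e\rangle+L\operatorname{dist}(\bar u+e,U_{ad})\ge-o(t).
$$

By the dual formula for the distance to a convex set, this is (1.19).

*Step 2: selection of an adjoint.* Fix $k$. Choose $t\in(0,1]$ so small that, for all $h\in D_k$, we have $\|tBh\|_{V^*}\le1/k$ and the left side of (1.19) is at least $-t/k$. For $(h,\zeta)\in D_k\times\Xi$ put

$$
\gamma=g-\kappa(j+\zeta),\qquad\eta=\eta(tBh,\gamma).
$$

The set $BD_k$ is compact in $V^*$. By Lemmas 1 and 2 we can choose $m\ge k$ and $\varepsilon\le1/k$ such that, on $D_k\times\Xi$,

$$
\|z_m(tBh)-z\|\le1/k,\qquad|\langle\gamma,z\rangle-\langle tBh,\eta\rangle|\le t/k .\tag{1.20}
$$

Give $D_k\times\Xi$ the weak topology, in which it is compact and metrizable. Define

$$
\Phi\big((h,\zeta),(h',\zeta')\big)=t\langle j+\zeta+B^*\eta,\,h-h'\rangle+\langle\zeta'-\zeta,\,e\rangle+s(\zeta)-s(\zeta'),
$$

where $\eta$ and $e$ are evaluated at $(h,\zeta)$.

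The two terms $\pm t\langle\zeta,h\rangle$ cancel. The maps $h\mapsto Bh\in V^*$, $\zeta\mapsto\gamma\in V^*$ and $h\mapsto z\in V$ are continuous into the norm topologies. The map $(h,\zeta)\mapsto\eta\in V$ is weakly continuous by Lemma 2. Hence $\Phi$ is lower semicontinuous in its first argument. It is concave in the second and vanishes on the diagonal.

Proposition 4 yields $(h,\zeta)$ with $\Phi((h,\zeta),\cdot)\le0$. By (1.20), for all $(h',\zeta')$,

$$
t\langle j+\zeta+B^*\eta,h'\rangle\ge\langle g,z\rangle+\langle j,e\rangle+\langle\zeta',e\rangle-s(\zeta')+s(\zeta)-t/k .
$$

Maximize over $\zeta'$, and attach the index $k$ to the selected objects. We obtain

$$
\langle j+\zeta_k+B^*\eta_k,\,h'\rangle\ge s(\zeta_k)-2/k\qquad\forall h'\in D_k.\tag{1.21}
$$

*Step 3: proof of (1.2) and (1.3).* From now on $z_k=z_{m_k}(t_kBh_k)$ and $y_k=\bar y+z_k$. By (1.20), $z_k\to0$ in $V$. The bounds (1.16) are uniform in $k$. By Proposition 2, along a subsequence, $\eta_k\rightharpoonup\eta$ in $H$, where $\eta\in X$, and $\omega_k\rightharpoonup A^{1/2}\nabla\eta$ off $Z$. Define $\nu$ by (1.1).

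Under (A1), (1.21) gives (1.2) for each $u_i$, and hence for all $u\in U_{ad}$. Under (A2), it gives

$$
\|j+\zeta_k+\eta_k\|_1+s(\zeta_k)\le2/k .\tag{1.22}
$$

Thus $\zeta_k\rightharpoonup-(j+\eta)$ in $L^2$ and $s(-j-\eta)\le0$, which is (1.2).

By (1.13) and (1.16),

$$
\int\frac{\eta_k^2}{1/m_k+|z_k|}\,d\bar\lambda\le C .
$$

If $p<2$, then $\eta_k\to\eta$ and $z_k\to0$ in $L^1(\bar\lambda)$, and Fatou's lemma gives (1.3). If $p>2$, then $\bar\lambda\in L^2$, and the bound shows that $\eta_k\to0$ in measure on $\{\bar\lambda>0\}$. This again gives (1.3).

*Step 4: convergence in measure.* We claim that $\eta_k\to\eta$ in measure on $\Omega$. For $p<2$ this is Rellich's theorem. For $p>2$ and $U_{ad}=U$ it follows from (1.22).

In the remaining case it holds off $Z$ by Proposition 1(iii), and on $\{\bar\lambda>0\}$ by Step 3. On $Z_0=Z\cap\{\bar\lambda=0\}$ we have $\bar u=0$ a.e. by Proposition 1(ii). Hence $u_a\le-c_0$ and $u_b\ge c_0$ there, so $c_0\int_{Z_0}|\zeta_k|\le s(\zeta_k)$. By (1.22), $\eta_k\to-j$ in $L^1(Z_0)$. The claim follows.

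*Step 5: proof of (1.4) and (1.5).* By (1.14) and (1.22), any sequence $v_k\in V$ that is bounded in $L^\infty$ satisfies

$$
\int\sigma_k\cdot\nabla v_k+\int\eta_kv_k\,d\mu_k=\langle g,v_k\rangle+o(1).\tag{1.23}
$$

For $v\in X\cap V$, and also for $v=z_k$, (1.15) gives

$$
\sigma_k\cdot\nabla v=\omega_k\cdot M_k^{1/2}\nabla v+\kappa\,r_k\cdot\nabla v .
$$

Note that $\|M_k^{1/2}\nabla z_k\|_2^2=\langle F(y_k)-F(\bar y),z_k\rangle\to0$. With (1.16) and Proposition 2 we conclude that

$$
\int|\sigma_k\cdot\nabla z_k|\to0,\qquad\int\chi_k\,\sigma_k\cdot\nabla v\to\int_{\Omega\setminus Z}\chi\,A\nabla\eta\cdot\nabla v ,\tag{1.24}
$$

whenever $v\in X\cap V$ and the $\chi_k$ are uniformly bounded and converge to $\chi$ in measure.

Let $v\in X\cap V$ be bounded with $0\le v\le d$, and put $v_k=(v-|z_k|)^+$. By (1.8), $v=0$ $\bar\lambda$-a.e. Also $b(x,z_k)\ne0$ only where $|z_k|>d\ge v$. Hence $v_k=0$ $\mu_k$-a.e. Moreover

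$$
\nabla v_k=1_{\{v>|z_k|\}}(\nabla v-\nabla|z_k|),
$$

and the indicator tends to $1_{\{v>0\}}$ in measure. So $v_k\to v$ in $V$, and (1.23) and (1.24) give $\mathcal A(\eta,v)=\langle g,v\rangle$. Splitting a general $v$ into $v^\pm$ and truncating proves (1.4).

Now let $v\in X\cap V$ be bounded and nonnegative, and put $v_k=v\arctan\eta_k$. Then $v_k\rightharpoonup v\arctan\eta$ in $H$. Since $\eta_kv_k\ge0$ and $\sigma_k\cdot\nabla\eta_k\ge|\omega_k|^2$, (1.23) implies

$$
\int\arctan\eta_k\ \sigma_k\cdot\nabla v+\int\frac{v\,|\omega_k|^2}{1+\eta_k^2}\le\langle g,v_k\rangle+o(1).
$$

By Step 4 we may apply (1.24) to the first integral and weak lower semicontinuity in $L^2(\Omega\setminus Z)^n$ to the second. The result is $\mathcal A(\eta,v\arctan\eta)\le\langle g,v\arctan\eta\rangle$, which is (1.5). ∎

**Proof of Theorem 2.** Now (1.2) reads $j=-B^*\eta$. Put $\gamma=g+\kappa\eta$. Let $f=Bh$ with $h\in U$, let $t_k\downarrow0$, and set

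$$
w_k=z(t_kf)/t_k,\qquad y_k=\bar y+t_kw_k,\qquad\omega_k=M_k^{1/2}\nabla w_k .
$$

Let $v$ be as in (1.6). Take $z'=t_kv$ in (1.11) and divide by $t_k^2$. Since $\langle\bar\lambda,w_k-v\rangle\ge0$,

$$
\int\omega_k\cdot(\omega_k-M_k^{1/2}\nabla v)+\kappa\int w_k(w_k-v)\le\langle f,w_k-v\rangle .
$$

The $w_k$ are bounded in $H$, and the choice $v=0$ bounds $\omega_k$ in $L^2$. By Proposition 2, a subsequence of $w_k$ converges weakly to some $w_f\in X$, and for all such $v$

$$
(w_f,w_f-v)_X\le\langle f,w_f-v\rangle .\tag{1.25}
$$

The pairs $(y_k,\bar u+t_k(h-\kappa w_k))$ are feasible, so (1.18) gives

$$
\langle\gamma,w_f\rangle\ge\langle f,\eta\rangle .\tag{1.26}
$$

Since $X$ embeds injectively in $H$, the restrictions of elements of $H^*$ are dense in $X^*$. Hence so are those of $BU$. Fix $v$ as in (1.6), and let $f\in BU$ tend to $(v,\cdot)_X$ in $X^*$. By (1.25),

$$
\|w_f-v\|_X\le\|f-(v,\cdot)_X\|_{X^*}\to0 .
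$$

So (1.26) yields $\langle\gamma,v\rangle\ge(v,\eta)_X$, which is (1.6).

Let $W=V$ if $p<2$ and $W=X$ if $p>2$. Let $\ell\in W^*$ be nonnegative on $K-\bar y$. Each $w_f$ is a weak limit in $W$ of elements of $\mathbb R_+(K-\bar y)$, so $\langle\ell,w_f\rangle\ge0$. Then (1.25) with $v=0$ gives $\|w_f\|_X\le\|f+\ell\|_{X^*}$. Letting $f\to-\ell$ in (1.26), we obtain $\langle\ell,\eta\rangle\ge0$. The bipolar theorem gives (1.7). ∎

## 1.4 SHARPNESS AND FAILURE OF DIFFERENTIABILITY

Without an obstacle, Theorem 1 loses no first-order information.

**Proposition 5** *Assume (A1) or (A2), and (A3), with $\psi\equiv-\infty$. Then (1.18) holds if and only if some $\eta\in X$ satisfies (1.1) and (1.2) with $\nu=0$.*

**Proof.** Necessity was shown in §1.3, since (1.4) now forces $\nu=0$.

Conversely, let $(y_k,u_k)$ be feasible with $0<t_k=\|y_k-\bar y\|_H+\|u_k-\bar u\|_U\to0$. Then $y_k\to\bar y$ in $V$. Along a subsequence, $w_k=(y_k-\bar y)/t_k\rightharpoonup w$ in $H$ and $f_k=B(u_k-\bar u)/t_k\rightharpoonup f$ in $H^*$. The state equation gives $\|M_k^{1/2}\nabla w_k\|_2^2=\langle f_k,w_k\rangle\le C$.

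By Proposition 2, $w\in X$ and $\mathcal A(w,v)=\langle f,v\rangle$ for $v\in X\cap V$, hence for all $v\in X$. Thus $\langle g,w\rangle=\mathcal A(\eta,w)=\langle f,\eta\rangle$. By (1.2),

$$
\langle g,w_k\rangle+\langle j,u_k-\bar u\rangle/t_k\ge\langle g,w_k\rangle-\langle f_k,\eta\rangle\to0 .\qquad∎
$$

**Remark 1** For $p>2$ and constant bounds, (A2) excludes exactly the cases $u_a=0$ and $u_b=0$. Both must be excluded. Let $\psi\equiv-\infty$, $u_a=0$ and $J=\int y$. All feasible states are nonnegative, so $(0,0)$ is optimal. Here $\mathcal A=0$ and $g=1$, while (1.4) forces $\nu=0$. So (1.1) fails. For $u_b=0$ take $J=-\int y$.

**Proof of Theorem 3.** Put $\theta=1/(p-1)\ne1$. Let $\beta=(3-p)/(2-p)$ if $p<2$, and $\beta=(p-1)/(p-2)$ if $p>2$. For $0<r\le2$ define

$$
k(r)=3\big(2+\sin\log\log(2e/r)\big),\qquad\Lambda(r)=k(r)r^\beta .
$$

Since $|rk'|\le k$ and $\beta>1$, the function $\Lambda$ is increasing and Lipschitz. Also $k(\tau s)/k(s)\to1$ boundedly as $s\downarrow0$, for each $\tau\in(0,1]$. In both examples a small parameter $s>0$ locates the free boundary, and $q=\Lambda(s)$.

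*The case $p<2$.* Let $\Omega=\{|x|<2\}\subset\mathbb R^3$, $f=1_{\{|x|>1\}}$, $h=-f$ and $\varphi(r)=(r^3-1)^+/3$. Define the radial functions

$$
y_0(r)=\int_r^2\Big(\frac{\varphi(\rho)}{\rho^2}\Big)^\theta d\rho,\qquad\psi(r)=y_0(0)-\int_0^r\Big(\frac{\Lambda(\rho)}{\rho^2}\Big)^\theta d\rho .
$$

We have $\psi'=-k^\theta r^{\beta-1}$ with $\beta>2$, so $\psi\in C^2(\overline\Omega)$. Since $\Lambda\ge\varphi$, we have $y_0\ge\psi$. Also $F(y_0)=f$, so $y_0$ is the state for the source $f$.

Let $y=\psi$ for $r\le s$, and

$$
y(r)=\int_r^2\Big(\frac{q+(1-t)\varphi(\rho)}{\rho^2}\Big)^\theta d\rho\qquad\text{for }r>s .
$$

Let $G(q,t)$ be the value of this integral at $r=1$. Then $y$ is continuous at $r=s$ exactly when

$$
G(q,t)-G(0,0)+D(s)=0,\tag{1.27}
$$

where

$$
D(s)=\int_0^s(\Lambda/r^2)^\theta dr+\int_s^1(q/r^2)^\theta dr .
$$

Suppose that (1.27) holds with $s$ and $t$ small. The flux $r^2|y'|^{p-1}$ is continuous and at most $\Lambda$, so $y\ge\psi$. The contact force is $r^{-2}\Lambda'\,1_{\{r<s\}}\ge0$, and it is carried by $\{y=\psi\}$. Hence $y=y_t$.

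*The case $p>2$.* Let $\varphi(x)=x(1-x)$, and define $l>1$ by $\int_0^la^{-1}(\varphi)\,dx=0$. Take $\Omega=(-1,l)$, $\psi=0$ and $h=1_{(0,l)}$. Let $f=-\Lambda'(|x|)$ on $(-1,0)$ and $f=-\varphi'$ on $(0,l)$. Define $y$ by $y(-1)=0$ and

$$
a(y')=\begin{cases}0,&-1<x<-s,\\ q-\Lambda(|x|),&-s<x<0,\\ q+\varphi(x)-tx,&0<x<l.\end{cases}
$$

The condition $y(l)=0$ is again (1.27), now with

$$
G(q,t)=\int_0^la^{-1}(q+\varphi(x)-tx)\,dx,\qquad D(s)=\int_0^s(q-\Lambda(r))^\theta dr .
$$

If it holds, then on $(-s,l)$ the function $y$ first increases and then decreases to zero, so $y\ge0$. The contact force is $-f\,1_{(-1,-s)}\ge0$, and it is carried by $\{y=0\}$. Hence $y=y_t$. The choice $s=t=0$ gives $y_0$.

*Conclusion in both cases.* We have $(\beta-2)\theta+1=\beta$ in the first case and $\beta\theta+1=\beta$ in the second. Substituting $r=\tau s$ in the integrals over $(0,s)$, and evaluating the remaining integral directly, we find

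$$
D(s)=(c_1+o(1))\,k(s)^{\theta-1}q\qquad\text{with }c_1>0 .
$$

We may differentiate $G$ under the integral sign. In the first case this is because $\theta>1$. In the second, the zeros of $q+\varphi(x)-tx$ remain simple, so $|q+\varphi(x)-tx|^{\theta-1}$ is uniformly integrable. Therefore

$$
G(q,t)-G(0,0)=c_2q-c_3t+o(q+t)\qquad\text{with }c_2,c_3>0 .
$$

Since $G$ is continuous, increasing in $q$ and strictly decreasing in $t$, equation (1.27) has a solution $t=t(s)>0$ for small $s$, and $t(s)\to0$. It satisfies

$$
\frac{t(s)}q=\frac{c_2+c_1k(s)^{\theta-1}}{c_3}+o(1).
$$

As $s\downarrow0$, $k(s)$ oscillates between $3$ and $9$. Since $\theta\ne1$, the ratio $q/t(s)$ is bounded and has no limit.

Take a nonzero test function $\chi\ge0$ supported in $\{1<|x|<2\}$, respectively in $(0,l)$. In the second case write $y_t(x)=-\int_x^ly_t'$. The same differentiation under the integral sign gives

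$$
\int\chi\,(y_t-y_0)=c_4q+c_5t+o(t)\qquad\text{with }c_4\ne0 .
$$

Hence $t^{-1}\int\chi\,(y_t-y_0)$ has no limit as $t\downarrow0$. ∎
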